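# Parallel tempering on paths with few knots

Claude

*Autonomous unpublished manuscript*

## Abstract

Spline annealing paths improve parallel tempering (PT) by moving the exponents of $\pi_0^{\eta_0}\pi_1^{\eta_1}$ along $K$ line segments. Past experiments found little benefit beyond $K=2$. This paper studies how much further knots can achieve. We compare the smallest global communication barrier $\Lambda_K$ of a $K$-segment spline with the smallest barrier $\Lambda_\star$ of any curve, using nonnegative exponents in both cases. For general references and targets there is a sharp threshold at one segment per unit of barrier. If $\Lambda_\star<K$, then $\Lambda_K$ is bounded in terms of $\Lambda_\star$ and $K$ alone. Conversely, for every $K$ there are labelled Gaussian mixtures in dimension $d$ with $\Lambda_{K+1}\le K+o(1)$ and $\Lambda_K=\Omega(\sqrt d)$. For Gaussian endpoints, three segments are within a factor 15 of $\Lambda_\star$ in every dimension, while two lose a factor $\Theta(\sqrt d)$ in the worst case. For log-concave endpoints, $\Lambda_2=O(1+\Lambda_\star)$ on the line, but no fixed $K$ has such a guarantee in the plane.

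## 1 Introduction

Parallel tempering (Geyer, 1991) samples from an intractable *target* $\pi_1$ by exchanging states along a path of distributions that starts at a tractable *reference* $\pi_0$. With many chains, the efficiency of non-reversible PT is governed by a length of this path, the *global communication barrier* (Syed et al., 2019).

Syed et al. (2021) showed that the traditional path $\pi_0^{1-t}\pi_1^t$ can be far from shortest. They proposed to let the two exponents follow a linear spline with $K$ segments, and to optimize its knots. In their experiments, nearly all of the improvement came from the step from $K=1$ to $K=2$. This leaves open how much remains to be gained from more knots, or from arbitrary curves of exponents.

In this work, we show that each additional knot can reduce the barrier by an unbounded factor. For every $K$, we construct a pair of labelled Gaussian mixtures for which all $K$-segment splines have a barrier of order at least $\sqrt d$. One more segment brings the barrier down to $K+o(1)$. We also prove that the value $K$ cannot be lowered: whenever some curve has barrier below $K$, the best $K$-segment spline obeys a bound that does not otherwise depend on the problem.

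We then find the worst-case loss for Gaussian and log-concave endpoints up to universal constants (Table 1). In particular, three steps suffice for any two Gaussians: heat the reference, interpolate linearly, and cool to the target. Throughout, exponents are nonnegative and the benchmark $\Lambda_\star$ is the best barrier *within the two-exponent family*.

| Reference and target | $K=1$ | $K=2$ | any fixed $K\ge3$ |
|---|---|---|---|
| Gaussian on $\mathbb R^d$, equal covariances | $\infty$ | $\Theta(1)$ | $\Theta(1)$ |
| Gaussian on $\mathbb R^d$ | $\infty$ | $\Theta(\sqrt d)$ | $\Theta(1)$ |
| Log-concave on an interval | $\infty$ | $\Theta(1)$ | $\Theta(1)$ |
| Log-concave on a convex set in $\mathbb R^d$, $d\ge2$ | $\infty$ | $\infty$ | $\infty$ |

*Table 1. The supremum of $(1+\Lambda_K)/(1+\Lambda_\star)$ over each class. The first column comes from the example of Syed et al. (2021, Proposition 1).*

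**Literature review** The closest work is Syed et al. (2021), to whom the path family and the barrier of a nonlinear path are due. They bound the distance between a smooth curve of exponents and its spline approximation. That distance does not control the barrier uniformly over problems. To our knowledge, no earlier work compares $\Lambda_K$ with $\Lambda_\star$ uniformly, or separates consecutive values of $K\ge2$.

The benefit of inflating the variance between Gaussians goes back to Gelman and Meng (1998); see also Grosse et al. (2013). Nielsen (2023) approximates Fisher distances between Gaussians with explicit curves. Surjanovic et al. (2022) lower the barrier by adapting the reference. Limitations of the linear path under other criteria are studied by Crucinio and Pathiraja (2026) and Chen and Liu (2026).

Surjanovic et al. (2024, Appendix A) relate the barrier of a linear path to total variation, and our Lemmas 1 and 2 are tools of the same type. Our lower bounds count the segments needed to stay in a narrow corridor. This idea is familiar from lower bounds for interior point methods (Allamigeon et al., 2018).

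## 2 Background

**Round trips** Let $\pi_t\propto\exp(W_t)$, $t\in[0,1]$, be a path of positive densities on a space $\mathcal X$. PT runs one chain at each point of a schedule $\mathcal T_N=(t_n)_{n=0}^N$, where $0=t_0\le\dots\le t_N=1$. At stationarity, a swap between chains with densities $p,q$ is rejected with probability
$$r(p,q)=1-\iint\min\{p(x)q(y),\,p(y)q(x)\}\,dx\,dy .$$
Under stationarity and efficient local exploration, the round trip rate of non-reversible PT is (Syed et al., 2019)
$$\tau(\mathcal T_N)=\Big(2+2\sum_{n=0}^{N-1}\frac{r_n}{1-r_n}\Big)^{-1},\qquad r_n=r(\pi_{t_n},\pi_{t_{n+1}}).\tag{1}$$
The global communication barrier of the path is
$$\Lambda=\int_0^1\lambda(t)\,dt,\qquad \lambda(t)=\tfrac12\mathbb E\big|\dot W_t(X)-\dot W_t(X')\big|,\qquad X,X'\overset{\text{iid}}\sim\pi_t .\tag{2}$$
Under moment conditions, $\tau(\mathcal T_N)\to(2+2\Lambda)^{-1}$ as the schedule is refined (Syed et al., 2021, Section 3.2). The ratio in Table 1 is then a ratio of asymptotic round trip rates. We use this fact only to interpret our results.

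**Spline paths** Define
$$\pi^\eta\propto\pi_0^{\eta_0}\pi_1^{\eta_1},\qquad \Omega=\Big\{\eta\in[0,\infty)^2:\int\pi_0^{\eta_0}\pi_1^{\eta_1}\,dx<\infty\Big\}.$$
The set $\Omega$ is convex by Hölder's inequality. On subsets of $\mathbb R^d$, $dx$ is Lebesgue measure.

A *$K$-spline* is the polygon through knots $(1,0)=\phi_0,\phi_1,\dots,\phi_K=(0,1)$ in $\Omega$. It has $K$ segments and $K-1$ free knots. We write $\Lambda_K$ for the infimum of the barrier over $K$-splines, so $\Lambda_1\ge\Lambda_2\ge\cdots$.

A spline is *monotone* if $\eta_0$ never increases and $\eta_1$ never decreases, a constraint imposed in practice. Our lower bounds do not assume it. The splines we construct for the Gaussian, mixture and log-concave cases all satisfy it.

## 3 General references and targets

We begin with an example showing that $K=2$ can be a poor choice even for Gaussians. Below, $c$ and $C$ denote positive universal constants. All proofs are in the appendices.

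**Proposition 1.** *For every $d\ge3$, there are Gaussians $\pi_0,\pi_1$ on $\mathbb R^d$ with $\Lambda_2\ge c\,d^{3/2}$ and $\Lambda_3\le Cd$.*

In this example, one coordinate changes its mean very early on the path and another very late. Both changes are cheap only at high temperature. A single free knot can serve both only by overheating all the other coordinates.

### 3.1 Assumptions

We call a path *regular* if $\pi_t(x)$ is positive and absolutely continuous in $t$ for each $x$, and $\int_0^1\!\int|\dot\pi_t|\,dx\,dt<\infty$. Equation (2) is then well defined with $W_t=\log\pi_t$.

Let $\Lambda_\star$ be the infimum of the barrier over regular paths $\pi^{\eta(t)}$, where $\eta$ is a continuous, piecewise $C^1$ curve in $\Omega$ from $(1,0)$ to $(0,1)$. Splines are regular by Lemma 2 below, so $\Lambda_\star\le\Lambda_K$. Our only standing assumption on $\pi_0,\pi_1$ is that they are positive on $\mathcal X$.

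### 3.2 Communication efficiency of splines

The first lemma gives ways to bound a barrier from below.

**Lemma 1.** *Let a regular path from $p$ to $q$ have barrier $\Lambda$.*

*(a) $\mathrm{TV}(p,q)\le\Lambda$, and $\mathrm{TV}(p,q)\le r(p,q)\le\Lambda+2\Lambda^2$.*

*(b) Suppose a statistic $T$, a continuous function $\mu$ and a constant $w>0$ satisfy $\pi_t(|T-\mu(t)|<w)\ge3/4$ for all $t$. Then*
$$\Lambda\ge\frac{\max\mu-\min\mu}{4w}-\frac12 .$$

The second bounds the cost of one segment from above.

**Lemma 2.** *Let $p,q$ be positive densities and $\delta=\mathrm{TV}(p,q)$. The linear path $\pi_t\propto p^{1-t}q^t$ is regular, and its barrier is at most*
$$\min\Big\{\frac{r(p,q)+2\delta^2}{(1-\delta)^2},\ 4\log\frac1{1-\delta}\Big\}.$$

Placing knots at equal increments of barrier along a near-optimal curve now gives the following guarantee.

**Theorem 1.** *If $\rho=\Lambda_\star/K<1$, then*
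$$\Lambda_K\le\min\Big\{\frac{1+4\rho}{(1-\rho)^2}\,\Lambda_\star,\ 4K\log\frac1{1-\rho}\Big\}.$$
*In particular, $\Lambda_K\le(1+\epsilon)\Lambda_\star$ whenever $0<\epsilon\le1$ and $K\ge8\Lambda_\star/\epsilon$.*

Neither the dimension nor the curvature of the optimal curve enters this bound.

### 3.3 A matching lower bound

The threshold $\rho=1$ in Theorem 1 is exact. Our example is a Gaussian scale mixture whose component label is part of the state. The target is the reference with its labels reversed.

**Theorem 2.** *Let $K,d\ge1$. On $\{0,\dots,K\}\times\mathbb R^d$, with counting times Lebesgue measure, define*
$$\pi_0(j,x)\propto\exp(-2^j|x|^2/2),\qquad\pi_1(j,x)\propto\exp(-2^{K-j}|x|^2/2).$$
*Then*
$$\Lambda_{K+1}\le K\big(1+\sqrt{8/d}\big),\qquad\Lambda_K\ge\frac1{200}\sqrt{\frac d{K+1}}-\frac12 .$$

Together, Theorems 1 and 2 show that the supremum of $\Lambda_K$ over all problems with $\Lambda_\star\le L$ is finite for $L<K$ and infinite for $L>K$.

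The mechanism is as follows. Changing the precision of the dominant component by a constant factor costs order $\sqrt d$. Transferring the mass between two components of equal precision costs about one. The curve on which the dominant precision stays constant has $K$ corners, and a $K$-spline must cut one of them.

### 3.4 Finitely many chains

A finite schedule might jump over the expensive part of a spline. The next result limits what this can achieve.

**Corollary 1.** *For every $K$-spline, every $N$ and every schedule, the rate (1) satisfies*
$$\tau(\mathcal T_N)\le(1+\Lambda_{2K-1})^{-1/2}.$$

Apply Theorem 2 with $2K-1$ in place of $K$ and let $d\to\infty$. The rate of every $K$-spline then tends to zero, uniformly over knots, schedules and numbers of chains. A $2K$-spline retains an asymptotic rate of at least $1/(4K)-o(1)$.

## 4 Structured references and targets

We now ask when a fixed number of segments suffices, however large $\Lambda_\star$ is.

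### 4.1 Gaussian distributions

**Theorem 3.** *Let $\pi_0,\pi_1$ be nondegenerate Gaussians on $\mathbb R^d$.*

*(a) $\Lambda_3\le15\Lambda_\star$. It suffices to use knots $(1,0),(u,0),(0,v),(0,1)$ with $u,v\in(0,1]$.*

*(b) $\Lambda_2\le15\sqrt d\,\Lambda_\star$. If the covariances are equal, then $\Lambda_2\le9\Lambda_\star$.*

Proposition 1 shows that the order $\sqrt d$ in (b) is attained. The splines in (a) have two free parameters, as many as a 2-spline. For Gaussians, the dimension factor can therefore be removed without adding a tuning parameter.

### 4.2 Log-concave distributions

If both endpoints are log-concave, then so is every $\pi^\eta$. On the line, this makes one free knot enough.

**Theorem 4.** *If $\pi_0,\pi_1$ are positive and log-concave on an interval $\mathcal X\subseteq\mathbb R$, then $\Lambda_2\le C(1+\Lambda_\star)$.*

Theorems 3(b) and 4 cover the Gaussian and beta-binomial benchmarks of Syed et al. (2021), and are consistent with the small gains reported there beyond $K=2$. One might expect the failure in Theorem 2 to require competing mixture components. In fact, an unbounded gap already occurs for log-concave densities in the plane.

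**Theorem 5.** *For every $K\ge1$ there is $C_K<\infty$ with the following property. For every $M$, there are positive log-concave densities $\pi_0,\pi_1$ on a convex set $\mathcal X\subset\mathbb R^2$ such that*
$$\Lambda_K\ge M,\qquad\Lambda_{K+1}\le C_K,\qquad\Lambda_\star\le\Lambda_{4K}\le CK .$$

Thus a number of segments proportional to $\Lambda_\star$, as in Theorem 1, is needed even in this class. Multiplying $\mathcal X$ by a unit cube extends the example to every dimension $d\ge2$.

## 5 Discussion

The number of knots that PT needs is in general set by the barrier itself. For Gaussian endpoints three segments suffice up to a constant factor, and for log-concave endpoints on the line two do.

These results concern communication only. They do not address local exploration, or whether stochastic gradient tuning finds the good knots. We have not optimized the constants, and we leave open the boundary case $\Lambda_\star=K$. The potentials in Theorem 5 are very steep, and it would be useful to know which growth conditions restore a bound for fixed $K$.

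## A Proof of Proposition 1

**Reduction to Fisher length.** Consider any two Gaussians. An invertible linear change of variables has constant Jacobian, so it preserves the family $\pi^\eta$ and all barriers. We may therefore assume that both covariances are diagonal.

Let coordinate $i$ have precision $a_i$ under $\pi_0$, precision $b_i$ under $\pi_1$, and mean difference $\Delta_i$. Under $\pi^\eta$, its precision is $P_i$ and its mean has moved by $\theta_i\Delta_i$, where
$$P_i=a_i\eta_0+b_i\eta_1,\qquad\theta_i=b_i\eta_1/P_i .$$
In terms of independent standard normals $Z_i$, the centred score is
$$\sum_i\big[u_i(Z_i^2-1)+v_iZ_i\big],\qquad u_i=-\frac{\dot P_i}{2P_i},\quad v_i=\sqrt{P_i}\,\Delta_i\dot\theta_i .$$
Its variance is
$$\sigma^2=\sum_i\Big[\tfrac12(\dot P_i/P_i)^2+P_i\Delta_i^2\dot\theta_i^2\Big].\tag{3}$$
Its fourth cumulant is $\sum_i48(u_i^4+u_i^2v_i^2)\le12\sum_i(2u_i^2+v_i^2)^2\le12\sigma^4$.

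The difference $Y$ of two independent copies therefore has $\mathbb EY^2=2\sigma^2$ and $\mathbb EY^4\le9(\mathbb EY^2)^2$. Hölder's inequality gives
$$(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\le\mathbb E|Y|\le(\mathbb EY^2)^{1/2}.$$
Calling $L=\int\sigma\,dt$ the *length* of a curve, we obtain
$$\frac L{3\sqrt2}\le\Lambda\le\frac L{\sqrt2}.\tag{4}$$

On the segment from $(u,0)$ to $(0,v)$, $\theta_i$ increases from 0 to 1 and $1/P_i=(1-\theta_i)/(a_iu)+\theta_i/(b_iv)$. Dropping either term gives
$$\int_0^1\sqrt{P_i}\,|\Delta_i|\,d\theta_i\le2|\Delta_i|\sqrt{\min(a_iu,b_iv)}.\tag{5}$$

For example, take identity covariances and means at distance $z\to\infty$. By (3)–(5), $\Lambda_1=\Theta(z)$, while the knot $(z^{-2},0)$ gives $\Lambda_2=O(\sqrt d\log z)$. This is the first column of Table 1.

**The example.** Let $\epsilon=e^{-d}$ and set
$$(a_1,b_1)=(\epsilon,1),\qquad(a_2,b_2)=(1,\epsilon),\qquad\Delta_1=\Delta_2=d^2/\sqrt\epsilon .$$
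For $i\ge3$, set $a_i=b_i=1$ and $\Delta_i=0$.

Consider the 3-spline through $(d^{-4},0)$ and $(0,d^{-4})$. Each outer segment has length $4\sqrt{d/2}\,\log d$. On the middle segment only coordinates 1 and 2 change. By (3) and (5), each contributes at most $d/\sqrt2+2$. Hence $\Lambda_3\le Cd$.

Now take a 2-spline with free knot $(x,y)$. By symmetry, assume $y\ge x$. There are two cases.

If $x+y\le\sqrt\epsilon$, the last $d-2$ precisions fall from 1 to at most $e^{-d/2}$. So $L\ge\sqrt{(d-2)/2}\cdot d/2$.

Otherwise $y\ge\sqrt\epsilon/2$. Follow the first segment $\eta=(1-t+tx,ty)$ for $0\le t\le\epsilon/y$, noting that $\epsilon/y\le2\sqrt\epsilon\le1/2$. On this interval $\eta_0\in[1/2,2]$ and $\eta_1$ rises to $\epsilon$. Thus $P_1\ge\epsilon/2$, and $\theta_1$ rises from 0 to at least $1/3$. So $L\ge d^2/(3\sqrt2)$.

In both cases, (4) gives a barrier of at least $c\,d^{3/2}$. ∎

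## B Proof of Lemma 1

For integrable $f,g$, define
$$[f,g]=\tfrac12\iint|f(x)g(y)-f(y)g(x)|\,dx\,dy .$$
This is a seminorm in each argument, with $[f,f]=0$ and $[f,g]\le\|f\|_1\|g\|_1$. Moreover $r(p,q)=[p,q]$ and $\lambda(t)=[\pi_t,\dot\pi_t]$.

(a) Moving the $y$-integral inside the absolute value gives $\mathrm{TV}(p,q)\le r(p,q)$. Since $\int\dot\pi_t=0$ for almost every $t$, the same step gives $\|\dot\pi_t\|_1\le2\lambda(t)$. Hence $\|\pi_t-p\|_1\le2\int_0^t\lambda$, and in particular $\mathrm{TV}(p,q)\le\Lambda$. Finally,
$$r(p,q)=[p,q-p]\le\int_0^1[p,\dot\pi_t]\,dt\le\int_0^1\big(\lambda(t)+\|\pi_t-p\|_1\|\dot\pi_t\|_1\big)\,dt\le\Lambda+2\Lambda^2 .$$

(b) Let $n=\lfloor(\max\mu-\min\mu)/(2w)\rfloor$. By continuity, there are $n+1$ ordered times at which consecutive values of $\mu$ differ by $2w$. At consecutive times the events $\{|T-\mu(t)|<w\}$ are disjoint, so the total variation distance is at least $3/4-1/4$. Applying (a) between these times gives $\Lambda\ge n/2$. ∎

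## C Proof of Lemma 2

Put $\gamma_t=p^{1-t}q^t$, $Z_t=\int\gamma_t$ and $\kappa=\int\min(p,q)=1-\delta>0$. Each $\gamma_t(x)$ is monotone in $t$, so $\iint|\dot\gamma_t|\,dx\,dt=2\delta$ and $Z_t\ge\kappa$. It follows that $Z_t$ is absolutely continuous and the path is regular.

**First bound.** We have $\lambda=[\gamma_t,\dot\gamma_t]/Z_t^2$. Fix $x,y$, and let $u_t=\gamma_t(x)/p(x)$ and $v_t=\gamma_t(y)/p(y)$. Both are exponentials in $t$ that start at 1. Hence $\dot uv-u\dot v$ has constant sign, and $|u-1|$ and $|v-1|$ are nondecreasing. Writing
$$\dot uv-u\dot v=(\dot u-\dot v)+\dot u(v-1)-(u-1)\dot v,$$
we get
$$\int_0^1|\dot uv-u\dot v|\,dt=\Big|\int_0^1(\dot uv-u\dot v)\,dt\Big|\le|u_1-v_1|+|u_1-1|\,|v_1-1| .$$
Multiplying by $p(x)p(y)/2$ and integrating gives $\int_0^1[\gamma_t,\dot\gamma_t]\,dt\le r(p,q)+2\delta^2$. Now use $Z_t\ge1-\delta$.

**Second bound.** Let $\bar\pi(x)=\max_t\pi_t(x)$. Since $\log Z_t$ is convex, $t\mapsto\pi_t(x)$ is unimodal. Using $\lambda\le\|\dot\pi_t\|_1$,
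$$\Lambda\le\int(2\bar\pi-p-q)\,dx=2\Big(\int\bar\pi\,dx-1\Big).\tag{6}$$
Let $s=p/q$. A geometric mean is at least the smaller of its arguments, so
$$\frac1{\pi_t(x)}=\int\Big(\frac{p(y)}{p(x)}\Big)^{1-t}\Big(\frac{q(y)}{q(x)}\Big)^tdy\ge\int\min\Big\{\frac{p(y)}{p(x)},\frac{q(y)}{q(x)}\Big\}\,dy .$$
Consequently,
$$\bar\pi(x)\le\begin{cases}p(x)/\max\{\kappa,\ \mathbb P_p(s\le s(x))\}&\text{if }s(x)>1,\\[2pt] q(x)/\max\{\kappa,\ \mathbb P_q(s\ge s(x))\}&\text{if }s(x)\le1.\end{cases}$$
Let $\alpha=\mathbb P_p(s\le1)$, so that $\mathbb P_q(s>1)=\kappa-\alpha$. Apply the quantile transform to $s$ under $p$ and to $1/s$ under $q$. Since $F(F^{-1}(u))\ge u$ for any distribution function $F$,
$$\int\bar\pi\,dx\le\int_\alpha^1\frac{du}{\max(\kappa,u)}+\int_{\kappa-\alpha}^1\frac{du}{\max(\kappa,u)}=1+2\log\frac1\kappa .$$
Substituting in (6) completes the proof. ∎

## D Proofs of Theorem 1 and Corollary 1

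**Theorem 1.** Take a curve with barrier $K\rho'$, where $\rho'<1$. Cut it into $K$ arcs of barrier $\rho'$, and use the cut points as knots. By Lemma 1(a), consecutive knots have $\delta\le\rho'$ and $r\le\rho'+2\rho'^2$.

The segment between two knots is the linear path between their densities. By Lemma 2, it costs at most
$$\min\Big\{\frac{\rho'+4\rho'^2}{(1-\rho')^2},\ 4\log\frac1{1-\rho'}\Big\}.$$
Sum over the segments and let $\rho'\to\rho$.

For the last claim, $(1+4\rho)/(1-\rho)^2$ is convex, equals 1 at $\rho=0$, and is below 2 at $\rho=1/8$. It is therefore at most $1+8\rho$ on $[0,1/8]$. ∎

**Corollary 1.** Join consecutive schedule points $\eta(t_n)$ by chords. At most $K-1$ chords skip a knot. The others merge into at most $K$ straight pieces. The result is a spline with at most $2K-1$ segments.

Put $e_n=r_n/(1-r_n)$. By Lemma 2 and $\delta\le r$, chord $n$ costs at most $(r_n+2r_n^2)/(1-r_n)^2=e_n+3e_n^2$. Thus
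$$1+\Lambda_{2K-1}\le1+\sum_ne_n+3\Big(\sum_ne_n\Big)^2\le\Big(2+2\sum_ne_n\Big)^2 .\qquad∎$$

## E Proof of Theorem 2

Let $m=d/2$, $R=|x|^2/2$ and $\ell_i(\eta)=2^i\eta_0+2^{K-i}\eta_1$. Here $\Omega$ is the quadrant without the origin. Under $\pi^\eta$, the label $J$ equals $i$ with probability $w_i\propto e_i$, where $e_i=\ell_i^{-m}$. Given $J=i$, $R$ is Gamma distributed with shape $m$ and rate $\ell_i$.

**Upper bound.** Use the knots
$$\phi_0=(1,0),\qquad\phi_j=\tfrac13(2^{1-j},2^{j-K})\quad(1\le j\le K),\qquad\phi_{K+1}=(0,1).$$
On the segment from $\phi_j$ to $\phi_{j+1}$ we have $\ell_j\equiv1$. Its direction is a positive multiple of $(-2^{K-j},2^j)$, so $\dot\ell_i$ has the sign of $j-i$ there.

Thus each $e_i$ increases to 1, stays at 1 on segment $i$, and then decreases. The function $e_0$ has no increasing phase and $e_K$ has no decreasing phase. So there are $2K$ strictly monotone phases in total, each within $(0,1]$.

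The score is $-\dot\ell_JR$. Given $J=i$, it has mean $S_i=\dot e_i/e_i$ and standard deviation $|S_i|/\sqrt m$. By the triangle inequality,
$$\lambda\le\tfrac12\mathbb E|S_J-S_{J'}|+\frac{\mathbb E|S_J|}{\sqrt m}\le\sum_i|S_i|\Big(w_i(1-w_i)+\frac{w_i}{\sqrt m}\Big).$$
On segment $j$ we have $S_j=0$, and $w_i\le e_i/(1+e_i)\le1/2$ for $i\ne j$. Therefore
$$\lambda\le\sum_i|\dot e_i|\Big(\frac1{(1+e_i)^2}+\frac1{\sqrt m}\Big).$$
Each monotone phase contributes at most $1/2+1/\sqrt m$ to the integral. Hence $\Lambda_{K+1}\le K(1+2/\sqrt m)$.

**Lower bound.** Let $g=\min_i\ell_i$. We first show that $\max g/\min g\ge9/8$ along every $K$-spline.

The $K$ sectors
$$U_j=\{2^{2j-2-K}<\eta_1/\eta_0<2^{2j-K}\},\qquad1\le j\le K,$$
are disjoint and contain neither $(1,0)$ nor $(0,1)$. Since there are only $K-1$ free knots, some $U_j$ contains no knot.

In the coordinates $(a,b)=(2^{j-1}\eta_0,2^{K-j}\eta_1)$, this sector is $\{1/2<b/a<2\}$, and $\ell_{j-1+k}=2^ka+2^{1-k}b$. Thus $g=\frac43(a+b)$ on the boundary of $U_j$, while $g=\frac32(a+b)$ on the ray $a=b$.

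The spline crosses this ray. The segment containing the crossing has both ends outside $U_j$, so it meets the boundary on each side of the crossing. By linearity, $a+b$ at the crossing is at least its value at one of these two boundary points. This gives the ratio $9/8$.

Next, $R$ has density proportional to
$$R^{m-1}e^{-gR}\sum_ie^{-(\ell_i-g)R},$$
and the sum lies in $[1,K+1]$. So the density of $gR$ is at most $K+1$ times the Gamma$(m,1)$ density. With $z=2\sqrt{(K+1)/m}$, Chebyshev's inequality gives $\mathbb P(|gR/m-1|\ge z)\le1/4$.

If $z\le1/2$, it follows that $|\log R-\log(m/g)|<2z$ with probability at least $3/4$. Lemma 1(b) yields
$$\Lambda_K\ge\frac{\log(9/8)}{8z}-\frac12\ge\frac1{200}\sqrt{\frac d{K+1}}-\frac12 .$$
If $z>1/2$, the right side is negative and there is nothing to prove. ∎

## F Proof of Theorem 3

We use the notation of Appendix A. Fix any curve from $(1,0)$ to $(0,1)$, of length $L$. By (4), it suffices to construct splines of length at most $5L$, $5\sqrt dL$ and $3L$ for the three claims.

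**(a)** Define
$$h=\frac1d\sum_i\log P_i,\qquad s=\log\frac{\eta_1}{\eta_0},\qquad s_i=\log\frac{a_i}{b_i}.$$
Then $\theta_i=(1+e^{s_i-s})^{-1}$. Let $\bar\theta$ be the average of the $\theta_i$. In the open quadrant, $\dot P_i/P_i=\dot h+(\theta_i-\bar\theta)\dot s$, and $P_ie^{-h}$ depends only on $s$. So (3) becomes
$$\sigma^2=\frac d2\dot h^2+\big(A(s)+e^hB(s)\big)\dot s^2,\qquad A=\frac12\sum_i(\theta_i-\bar\theta)^2,\tag{7}$$
for some function $B\ge0$. Also $\sigma\ge\sqrt{d/2}\,|\dot h|$ on all of $\Omega$, with equality for motion along an axis.

Let $H$ be the minimum of $h$ on the given curve, and let $h_0,h_1$ be its values at the endpoints. The curve sweeps through every $s\in\mathbb R$. Hence
$$L\ge\sqrt{d/2}\,(h_0+h_1-2H),\qquad L\ge I:=\int_{\mathbb R}\sqrt{A+e^HB}\,ds .\tag{8}$$

We take the middle segment tangent to the level curve $h=H$, at a point chosen as follows. Let $s_*$ minimize
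$$\psi(s)=\frac2d\sum_i\log\cosh\frac{s-s_i}2=-\frac1d\sum_i\log\big(4\theta_i(1-\theta_i)\big).$$
Since $\psi'=2\bar\theta-1$, we have $\bar\theta(s_*)=1/2$. Let $\eta^*$ be the point with $s=s_*$ and $h=H$, and set $(u,v)=2\eta^*$.

Along the segment $((1-t)u,tv)$, the function $h$ is concave. Its derivative at the midpoint $\eta^*$ is $4\bar\theta(s_*)-2=0$. So $h\le H$ on the segment. In particular $h_0+\log u=h(u,0)\le H\le h_0$, which gives $u\le1$. Likewise $v\le1$.

The total variation of $h$ on this segment is
$$D=2H-h(u,0)-h(0,v)=\psi(s_*)\le\frac1d\sum_j\psi(s_j)\le\frac1{d^2}\sum_{i,j}|s_i-s_j| .$$
On the other hand, $A=\frac1{4d}\sum_{i,j}(\theta_i-\theta_j)^2$ and $\int|\theta_i-\theta_j|\,ds=|s_i-s_j|$. By Cauchy–Schwarz,
$$I\ge\int\sqrt A\,ds\ge\frac{\sqrt d}2\cdot\frac1{d^2}\sum_{i,j}|s_i-s_j|\ge\frac{\sqrt d}2D .$$

Over all three segments, the total variation of $h$ is $h_0+h_1-2H+2D$. On the middle segment, $s$ is monotone and $h\le H$. By (7) and (8), the spline has length at most
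$$\sqrt{d/2}\,(h_0+h_1-2H+2D)+I\le L+2\sqrt2\,I+I\le5L .$$

**(b)** By (3), $|\log(P_i/a_i)|\le\sqrt2L$ along the given curve. Put $u=e^{-\sqrt2L}$. Then $P_i\ge a_iu$ along the curve, so (3) also gives
$$L\ge\Big(\sum_ia_iu\Delta_i^2\Big)^{1/2}.$$

Use the single free knot $(u,0)$. The first segment has length $\sqrt dL$. On the second,
$$\frac{\dot P_i}{P_i}=\frac{q_i-1}{1+t(q_i-1)},\qquad q_i=\frac{b_i}{a_iu}\in[1,e^{2\sqrt2L}].$$
This is nonnegative and increasing in $q_i$. So the precision terms contribute at most $\sqrt{d/2}\,\log\max_iq_i\le2\sqrt dL$. By (5), the mean terms contribute at most $2\sum_i|\Delta_i|\sqrt{a_iu}\le2\sqrt dL$. The total is at most $5\sqrt dL$.

If the covariances are equal, we may take $a_i=b_i=1$ and $\Delta=(z,0,\dots,0)$ with $z\ge0$. Now let $u$ be the minimum of $\eta_0+\eta_1$ on the given curve. By (3), $L\ge\sqrt{2d}\log(1/u)$ and $L\ge z\sqrt u$. By (3) and (5), the spline through $(u,0)$ has length at most $\sqrt{2d}\log(1/u)+2z\sqrt u\le3L$. ∎

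## G Proof of Theorem 4

Let $f$ be a log-concave density with supremum $M$, distribution function $F$ and interquartile interval $J$. The function $f\circ F^{-1}$ is concave (Bobkov, 1996), because its derivative is $(\log f)'\circ F^{-1}$. Hence
$$f\ge M/4\ \text{ on }J,\qquad\frac1{2M}\le|J|\le\frac2M .\tag{9}$$
Let $M_i,J_i$ be these quantities for $\pi_i$. Let $I$ be the convex hull of $J_0\cup J_1$, and $D=|I|$.

**Choosing the knot.** The function $V_i=\log(M_i/\pi_i)$ is convex, nonnegative, and below 2 on $J_i$. Put $B_i=\max_IV_i$, and take the knot $\eta$ with $\eta_i=4/\max(4,B_i)$. Then $\eta\cdot V\le8$ on $I$.

We claim that $Z=\int e^{-\eta\cdot V}\le2D$. If some $\eta_i=1$, then $Z\le1/M_i\le2D$ by (9).

Otherwise $B_0,B_1>4$. Each $V_i$ attains $B_i$ at an endpoint of $I$, and at each endpoint one of $V_0,V_1$ is below 2. So the two maxima occur at opposite endpoints, and each $\eta_iV_i$ rises across $I$ from below 2 to 4. By convexity, $\eta\cdot V(x)\ge2\,\mathrm{dist}(x,I)/D$. Again $Z\le2D$.

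Thus $\pi^\eta\ge e^{-8}/(2D)$ on $I$. Also $\pi_i\ge1/(8D)$ on $J_i$ by (9). Hence
$$1-\mathrm{TV}(\pi^\eta,\pi_i)\ge\frac{e^{-8}|J_i|}{2D}\ge\frac{e^{-8}}{4DM_i},$$
and Lemma 2 gives
$$\Lambda_2\le4\sum_{i=0}^1\big(8+\log(4DM_i)\big).\tag{10}$$

**Comparison with any curve.** Cut a curve of barrier $\Lambda$ into $n=\lfloor8\Lambda\rfloor+1$ arcs of equal barrier. Let $f,f'$ be the densities at consecutive cut points. Both are log-concave, and $\mathrm{TV}(f,f')\le1/8$ by Lemma 1(a).

The median of $f'$ therefore lies in $J$, so $J\cap J'\ne\emptyset$. Moreover $\int_Jf'\ge3/8$, so $M'\ge M/6$ by (9). By symmetry $M\ge M'/6$.

The $n+1$ interquartile intervals thus have a connected union, and each has length at most $2\cdot6^n/M_i$ for either $i$. So $DM_i\le2(n+1)6^n$. Substituting in (10) gives $\Lambda_2\le C(1+\Lambda)$. ∎

## H Proof of Theorem 5

Let $n=2K$ and $\mathcal X=\{(x,y):y>1,\ 0<x<ny\}$. Write $\xi=x/y\in(0,n)$ and $\zeta=1-1/y\in(0,1)$. For $\beta\ge1$, let $\pi_i\propto e^{-V_i}$ with
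$$V_0=y\,e^{\beta(\xi+\zeta-1/2)},\qquad V_1=y\,e^{\beta(n-\xi+\zeta-1/2)} .$$
Each $V_i$ has the form $y\exp(A(x,y)/y)$ with $A$ affine. It is therefore convex, as the perspective of the exponential composed with an affine map. Since $V_i\ge ye^{-\beta/2}$, $\Omega$ is the quadrant without the origin. We let $\beta\to\infty$.

**Upper bounds.** For $0\le a<b\le n$ with $b-a<2$, define the knot
$$\phi(a,b)=\big(e^{\beta(1/2-b)},\,e^{\beta(a+1/2-n)}\big).$$
Then
$$\phi(a,b)\cdot V=y\big(e^{\beta(\xi+\zeta-b)}+e^{\beta(a-\xi+\zeta)}\big).$$
The function $e^{-\phi(a,b)\cdot V}$ converges almost everywhere to the indicator of the bounded triangle
$$T(a,b)=\{a+\zeta<\xi<b-\zeta\}\cap\mathcal X .$$
It is at most 1 on the bounded set $\{\zeta<(b-a)/2\}$, and at most $e^{-y}$ elsewhere. By dominated convergence, $\pi^{\phi(a,b)}$ tends in total variation to the uniform law on $T(a,b)$.

In the same way, $\pi_0$ and $\pi_1$ tend to the uniform laws on $T(-\frac12,\frac12)$ and $T(n-\frac12,n+\frac12)$. Two such triangles share positive area whenever their intervals overlap within $(0,n)$. By Lemma 2, the segment between the corresponding knots then has a barrier that stays bounded as $\beta\to\infty$.

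Put $c_k=\frac12+k(2-\frac1K)$. The $K$ intervals
$$\Big(c_{k-1}-\frac1{4K},\ c_k+\frac1{4K}\Big),\qquad1\le k\le K,$$
have length below 2. They form an overlapping chain between the two end intervals. Hence $\Lambda_{K+1}\le C_K$ for large $\beta$.

Alternatively, use the $4K-1$ intervals $(k/2,k/2+1)$, $0\le k\le4K-2$. The shear $(x,y)\mapsto(x+y/2,y)$ preserves area and maps each of these triangles to the next. So the limiting total variation distance between neighbours depends on neither $k$ nor $K$. The two end distances also do not depend on $K$. Hence $\Lambda_{4K}\le CK$ for large $\beta$.

**Lower bound.** Suppose that, along a sequence $\beta\to\infty$, there are $K$-splines with barrier at most $M$. Constants $C_1,C_2,C_3$ below may depend on $K$ and $M$, but not on $\beta$. Write
$$\eta\cdot V=y\,e^{\beta\zeta}G_\eta(\xi),\qquad G_\eta(\xi)=\eta_0e^{\beta(\xi-1/2)}+\eta_1e^{\beta(n-1/2-\xi)},$$
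and let $g(\eta)=\min_{[0,n]}G_\eta$.

*Step 1: the scale of $y-1$ stays bounded.* Let $m(\eta)$ be the median of $y-1$ under $\pi^\eta$. Marginals of log-concave functions are log-concave (Prékopa, 1973). So the survival function $S$ of $y-1$ is log-concave, with $S(0)=1$ and $S(m)=1/2$. Thus
$$S(m/4)-S(4m)\ge2^{-1/4}-2^{-4}>3/4 .$$
The median is continuous along each spline, because the path is continuous in total variation and $S$ is strictly decreasing. Apply Lemma 1(b) with $T=\log(y-1)$ and $w=\log4$. Since $m(1,0)$ has a positive finite limit, we obtain $1/C_1\le m\le C_1$ along all the splines.

*Step 2: bounds on $g$.* In the coordinates $(\xi,y)$, the density is
$$Z^{-1}\,y\exp\big(-ye^{\beta\zeta}G_\eta(\xi)\big).$$
Its logarithmic derivative in $y$ is at most $1-g$. If $g>1$, then $y-1$ is stochastically smaller than an exponential variable of rate $g-1$, so $m\le1/(g-1)$. Hence $g\le C_2:=1+C_1$.

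Since $|G_\eta'|\le\beta G_\eta$, we have $G_\eta\le eg$ on a subinterval of $[0,n]$ of length $1/\beta$. Put $y_1=e^{-\beta-1}/g$. Integrating over this subinterval and over $1<y<y_1$ gives
$$Z\ge\frac{y_1^2-1}{2e\beta},$$
which also holds trivially if $y_1\le1$. Half of the mass lies in $\{y\le1+m\}$, so $Z\le n(1+m)^2$. Therefore, along all the splines,
$$\frac{e^{-\beta}}{C_3\sqrt\beta}\le g\le C_2 .\tag{11}$$

*Step 3: counting knots.* To the knot $\phi_k$ associate the interval
$$I_k=\{\xi\in[0,n]:G_{\phi_k}(\xi)\le2C_2\}.$$
By (11) at the midpoint of a segment, some $\xi$ satisfies $G_{\phi_{k-1}}(\xi)+G_{\phi_k}(\xi)\le2C_2$. So consecutive intervals intersect. Also $I_0=[0,\frac12+o(1)]$ and $I_K=[n-\frac12-o(1),n]$. The intervals therefore cover $[0,n]$.

Let $\xi^*$ minimize $G_\eta$ on $[0,n]$. If $\xi^*<n$, then $G_\eta'(\xi^*)\ge0$, so the increasing term of $G_\eta$ is at least $g/2$ at $\xi^*$. If $\xi^*>0$, the same holds for the decreasing term. Hence
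$$G_\eta(\xi)\ge\tfrac g2\,e^{\beta|\xi-\xi^*|}\qquad\text{on }[0,n].$$
With (11), this gives $|I_k|\le\frac2\beta\log(4C_2/g(\phi_k))\le2+o(1)$. Summing the lengths,
$$2K=n\le\sum_{k=0}^K|I_k|\le1+2(K-1)+o(1),$$
a contradiction. Hence $\Lambda_K\to\infty$ as $\beta\to\infty$, and any sufficiently large $\beta$ proves the theorem. ∎
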